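# Partially Observed Stochastic Shortest Path Problems in Which Only Termination Is Controlled, with Approximation Schemes for Moving-Target Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partially observed stochastic shortest path problems with unit stage costs in which the control affects termination, but not the motion of the hidden state or the observations. The main example is search for a Markovian target with feedback from a noisy sensor that the searcher does not steer. No mixing or observability is assumed, and running times are measured in the size of the model and the reciprocal of the smallest detection rate. For divisible effort with bounded detection rates, we give a damped, simulation-based policy iteration. For each fixed $\varepsilon$, it comes within $\varepsilon\|J^*\|_\infty$ of the optimal cost $J^*$ in polynomial time, and within a factor $1+\varepsilon$ at any given prior in quasi-polynomial time.

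For $m$ indivisible looks with fixed detection probability $q$, it achieves a fraction $(1-e^{-q})/q-\varepsilon$ of the best probability of detection by a deadline in polynomial time. It achieves a factor $O(m^\gamma)$ for the expected search time in quasi-polynomial time, where $\gamma=1+q/\ln(1-q)$. When a look may cover several cells, it is NP-hard to improve the constant $(1-e^{-q})/q$ or the exponent $\gamma$. If the control may influence the motion or the observations, approximation within a polynomial factor is NP-hard even for divisible effort.

## 1 Introduction

This paper concerns near-optimal policies for partially observed stochastic shortest path problems with many states. Patek [19] set out the dynamic programming theory of these problems and applied neuro-dynamic programming [3] to the search for a randomly moving target. The exact recursions operate on functions of a probability vector and are impractical unless there are very few states. The simulation-based policy iteration used in their place has no performance guarantee, and in the experiments of [19] its iterates fluctuate. This leaves a basic question. When can simulation and policy iteration find a provably near-optimal search policy with work polynomial in the number of cells?

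We give an answer for problems in which the control affects only termination. A target moves as a Markov chain, a sensor sends noisy reports about it, and at each stage the searcher decides where to look. The chain and the sensor are arbitrary, except that neither responds to the searcher. There are exponentially many report histories, and every unsuccessful look changes the information state. The best look depends on what can be searched later, after reports that have not yet arrived.

Let $J^*$ be the optimal expected number of stages. Running times are measured in the numbers of states, looks and reports, and the reciprocal of the smallest detection rate. For each fixed $\varepsilon$ we prove the following.

1. **Divisible effort, with rates at most one per stage** (Proposition 3). Polynomial time suffices to come within $\varepsilon\|J^*\|_\infty$ of $J^*$. Quasi-polynomial time suffices for a factor $1+\varepsilon$ at any given prior. Time polynomial also in the deadline suffices for a fraction $1-\varepsilon$ of the best detection probability.

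2. **One look per stage** (Propositions 4 and 5). For looks that cover sets of cells and detect with fixed probability $q$, we determine the best attainable constant for detection by a deadline. We also determine the best exponent for the expected search time, allowing quasi-polynomial computation. The matching NP-hardness results hold without any reports, so feedback does not move either threshold.

3. **Control of the motion or of the reports** (Proposition 6). Either extension makes approximation within a polynomial factor NP-hard.

The positive results rest on a convergence bound (Proposition 1) that involves the problem only through the ratio between the cost of not searching and the optimal cost. The example in [19] has a target that reacts to the searcher and a sensor tied to the look, so our schemes do not cover it. Item 3 shows that some restriction on each of these features is necessary.

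### 1.1 Related Literature

Search for a Markovian target was studied by Pollock [20] in the case of two cells, where the threshold form of the optimal policy was only recently established in full [17]. For many cells and divisible effort, Brown [4] solved the open-loop problem as a convex program by forward and backward sweeps, and Washburn [22] extended the method. See also [21]. With feedback, the corresponding convex program has a variable for every report history. We know of no earlier approximation scheme for that problem with arbitrary motion and sensor.

General partially observed problems are PSPACE-hard [18]. For positive costs the shortest path version can be approximated, but the horizon required may be doubly exponential [7]. Sparse sampling [16] is exponential in the horizon. Golowich, Moitra and Rohatgi [14] obtain quasi-polynomial time by assuming that the observations separate any two state distributions.

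The closest work is that of Chen and Goldberg [8] on optimal stopping and of Cetin, Chen and Goldberg [6] on online packing with general correlations. Both use nested simulation whose depth depends only on the accuracy. We take from [6] the device of evaluating an iterative method only at the histories where it is needed. The results of [6] assume sparse columns and allow a loss of $\varepsilon T$ over $T$ stages. In search, one look may bear on every trajectory, and the whole detection probability is at most one, so a different iteration is needed.

Our iteration combines known ingredients. Lemma 1 is a form of the greedy inequality of Fisher, Nemhauser and Wolsey [12], which by itself gives a constant factor. Small greedy steps underlie the continuous greedy method [5] and its multi-pass streaming version [11]. The averaging is that of Frank and Wolfe [13] and of conservative policy iteration [15]. For nonadaptive coverage, the constant $(1-e^{-q})/q$ and its optimality are due to Barman, Fawzi and Fermé [1].

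### 1.2 Outline

Section 2 states the model. Section 3 defines the iteration and bounds its error. Section 4 implements it by simulation and derives the approximation guarantees. Section 5 contains the hardness results, and Section 6 concludes.

## 2 Formulation

Let $S$ be the set of hidden states, $U$ the set of looks, and $Z$ the set of reports. Write $n=|S|$ and $m=|U|$. A control is an allocation of effort $a\in\Re^U$ with $a\ge0$ and $\sum_u a_u\le1$. Look $u$ has detection rate $d(u,i)$ in state $i$, and we put $d(a,i)=\sum_u a_u d(u,i)$. Indivisible looks are treated in Section 4.3.

**Assumption A** *The sets $S$, $U$ and $Z$ are finite. Each stage costs one unit until termination, and the controller knows when termination occurs.*

**Assumption B** *Under control $a$ in state $i$, the process terminates with probability $1-e^{-d(a,i)}$. Otherwise it moves to $j$ and emits the report $z$ with a probability $p(j,z\mid i)$ that does not depend on $a$.*

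**Assumption C** *All rates $d(u,i)$ lie in $[0,1]$, and $\delta=\min_i\max_u d(u,i)$ is positive.*

These assumptions hold until we say otherwise. We measure the size of a problem by
$$\sigma=n+m+|Z|+1/\delta .$$

Let $\tau$ be the number of stages used. For a policy $\pi$ and a prior $x$, let $J_\pi(x)=\mathbf E\,\tau$. Let $J^*(x)$ be the infimum over all randomized, history-dependent policies, and let $H=\|J^*\|_\infty=\sup_xJ^*(x)$. Uniform effort ends each stage with probability at least $1-e^{-\delta/m}\ge\delta/(2m)$. Hence
$$1\le J^*(x)\le H\le 2m/\delta. \tag{1}$$

### 2.1 Plans

Fix the prior $x$. By Assumption B we may let the states $X_0,X_1,\dots$ and reports $Z_1,Z_2,\dots$ run forever, with a law that does not depend on the policy. Write $Z^t=(Z_1,\dots,Z_t)$. A *history* is a value of $Z^t$ that has positive probability.

A *plan* $a$ assigns a control $a(h)$ to every history $h$. It is *pure* if it always gives all the effort to one look. Define
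$$\Lambda_t(a)=\sum_{s<t}d\big(a(Z^s),X_s\big).$$
This quantity is linear in $a$, nonnegative, and nondecreasing in $t$.

A policy acts only while the process is running, and the past controls of a deterministic policy are functions of past reports. Every deterministic policy is therefore a plan, and every randomized policy is a mixture of plans. Under a plan $a$,
$$\mathbf P(\tau>t)=\mathbf E\,e^{-\Lambda_t(a)},\qquad J_a(x)=\sum_{t\ge0}\mathbf E\,e^{-\Lambda_t(a)}. \tag{2}$$

### 2.2 A Weighted Finite-Horizon Criterion

Given $T\ge1$ and weights $w_0,\dots,w_T\ge0$, not all zero, let
$$F(a)=\sum_{t=0}^{T}w_t\,\mathbf E\,e^{-\Lambda_t(a)},\qquad W=F(0)=\sum_{t=0}^Tw_t .$$
The minimum $F^*$ over plans is attained and is positive. We set
$$L=\ln(W/F^*).$$
Each of our guarantees will follow from a suitable choice of weights.

## 3 Analysis of a Damped Policy Iteration

Fix a plan $b$ and a step $\eta\in(0,1]$. We wish to add effort $\eta$ at every history, according to a pure plan $u$. For a history $h$ of length $t<T$ and a look $v$, define the *gain*
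$$G(h,v)=\mathbf E\Big[\big(1-e^{-\eta d(v,X_t)}\big)\,e^{-\eta\Lambda_t(u)}\sum_{s=t+1}^Tw_se^{-\Lambda_s(b)}\;\Big|\;Z^t=h\Big]. \tag{3}$$
This is the cost saved by adding effort $\eta$ to look $v$, if $b+\eta u$ has been used so far and $b$ is used afterwards.

The gain depends on $u$ only at the strict prefixes of $h$. We may therefore choose $u(h)$ in order of increasing length, each time maximizing $G(h,\cdot)$. We call this a *sweep*. It is a policy improvement step with base policy $b$. To allow for inexact maximization, define the *error* of the sweep as
$$\rho=\sum_{t<T}\mathbf E\Big[\max_vG(Z^t,v)-G\big(Z^t,u(Z^t)\big)\Big].$$

**Algorithm 1** *Damped Policy Iteration*

**Initialization** *Let $a^0=0$.*

**$k$-th Iteration** *Let $\eta_k=2/(k+3)$.*

1. *Withdraw a fraction of the effort: $b=(1-\eta_k)a^{k-1}$.*
2. *Perform a sweep with base $b$ and step $\eta_k$, obtaining a pure plan $u^k$ with error $\rho_k$.*
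3. *Set $a^k=b+\eta_ku^k$.*

The first lemma compares one sweep with an arbitrary plan.

**Lemma 1** *Suppose that $a^+=b+\eta u$ is a plan. Then, for every plan $a^*$,*
$$F(b)-F(a^+)+\rho\;\ge\;(1-e^{-\eta})\sum_{s=0}^Tw_s\,\mathbf E\big[e^{-\Lambda_s(a^+)}\Lambda_s(a^*)\big].$$

**Proof.** Along any trajectory,
$$1-e^{-\eta\Lambda_s(u)}=\sum_{t<s}e^{-\eta\Lambda_t(u)}\big(1-e^{-\eta d(u(Z^t),X_t)}\big).$$
Multiply by $w_se^{-\Lambda_s(b)}$, sum over $s$, and take expectations. The result is
$$F(b)-F(a^+)=\sum_{t<T}\mathbf E\,G\big(Z^t,u(Z^t)\big).$$
The left side of the lemma therefore equals $\sum_{t<T}\mathbf E\max_vG(Z^t,v)$.

Gains are nonnegative, so $\max_vG(h,v)\ge\sum_va^*_v(h)G(h,v)$. By concavity, $1-e^{-\eta y}\ge(1-e^{-\eta})y$ for $y\in[0,1]$. Also $\Lambda_t(u)\le\Lambda_s(u)$ for $s>t$. Substituting in (3) gives
$$\mathbf E\max_vG(Z^t,v)\;\ge\;(1-e^{-\eta})\,\mathbf E\Big[d\big(a^*(Z^t),X_t\big)\sum_{s>t}w_se^{-\Lambda_s(a^+)}\Big].$$
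Now sum over $t$. **Q.E.D.**

We next bound the cost of withdrawing effort. For a plan $a$ and random variables $Y_0,\dots,Y_T$, write
$$\langle Y\rangle_a=\frac1{F(a)}\sum_{s=0}^Tw_s\,\mathbf E\big[e^{-\Lambda_s(a)}Y_s\big].$$
This is an expectation under a probability measure on pairs of a stage and a trajectory. Put
$$\Delta(a)=\ln\frac{F(a)}{F^*},\qquad \lambda(a)=\langle\Lambda(a)\rangle_a,\qquad Q=L(L+2).$$
Both $\Delta(a)$ and $\lambda(a)$ are nonnegative.

**Lemma 2** *Let $a^*$ minimize $F$. The following hold for every plan $a$.*

1. $\Delta(a)+\lambda(a)\le L$.
2. $\Delta(a)+\lambda(a)\le\langle\Lambda(a^*)\rangle_a$.
3. *If $0\le\eta\le1/2$, then $\Delta((1-\eta)a)\le\Delta(a)+\eta\lambda(a)+2\eta^2Q$.*

**Proof.** For any plan $a'$, Jensen's inequality gives
$$\frac{F(a')}{F(a)}=\big\langle e^{\Lambda(a)-\Lambda(a')}\big\rangle_a\ge\exp\big(\lambda(a)-\langle\Lambda(a')\rangle_a\big).$$
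Taking $a'=0$ proves Part 1, and taking $a'=a^*$ proves Part 2.

The function $\psi(y)=(\ln y)^2+2\ln y$ is increasing on $[1,\infty)$. It is concave there, since $\psi''(y)=-2y^{-2}\ln y$. For any plan $a'$ we have $\langle e^{\Lambda(a')}\rangle_{a'}=W/F(a')\le e^L$, and hence
$$\langle\Lambda(a')^2\rangle_{a'}\le\big\langle\psi(e^{\Lambda(a')})\big\rangle_{a'}\le\psi(e^L)=Q .$$

Let $g(\theta)=\ln F(\theta a)$. Then $g'(1)=-\lambda(a)$, and $g''(\theta)$ is the variance of $\Lambda(a)$ under $\langle\cdot\rangle_{\theta a}$. For $\theta\in[1/2,1]$ it follows that
$$g''(\theta)\le\theta^{-2}\langle\Lambda(\theta a)^2\rangle_{\theta a}\le4Q.$$
Taylor's theorem at $\theta=1$ proves Part 3. **Q.E.D.**

**Proposition 1** *For every $K\ge1$, the iterates of Algorithm 1 satisfy*
$$\ln\frac{F(a^K)}{F^*}\;\le\;\frac{14\,L(L+2)}{K+5}+\frac1{F^*}\sum_{k=1}^K\rho_k .$$

**Proof.** Write $\Delta_k=\Delta(a^k)$ and $\lambda_k=\lambda(a^k)$. Consider iteration $k$, with $\eta=\eta_k\le1/2$, and put $y=\Delta_k+\lambda_k$. By Lemma 2, $0\le y\le L$. Lemma 1 and Part 2 of Lemma 2 give
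$$F(b)+\rho_k\ge F(a^k)\big(1+(1-e^{-\eta})y\big).$$

We take logarithms. On the left, $\ln(F(b)+\rho_k)\le\ln F(b)+\rho_k/F^*$. On the right, $\ln(1+c)\ge c-c^2/2$ for $c\ge0$ and $\eta-\eta^2/2\le1-e^{-\eta}\le\eta$, so
$$\ln\big(1+(1-e^{-\eta})y\big)\ge\eta y-\tfrac12\eta^2(y+y^2)\ge\eta y-\tfrac12\eta^2Q .$$
Bounding $\Delta(b)$ by Part 3 of Lemma 2, we obtain
$$(1+\eta)\Delta_k+\eta\lambda_k\;\le\;\Delta_{k-1}+\eta\lambda_{k-1}+\tfrac52\eta^2Q+\rho_k/F^*. \tag{4}$$

Let $c_k=(k+3)(k+4)$. Then
$$c_k(1+\eta_k)=c_{k+1},\qquad c_k\eta_k=2(k+4),\qquad c_k\eta_k^2\le5.$$
Define $\Psi_k=c_{k+1}\Delta_k+2(k+4)\lambda_k$. Multiplying (4) by $c_k$ and using $2\lambda_{k-1}\le2L\le Q$ gives
$$\Psi_k\le\Psi_{k-1}+2\lambda_{k-1}+\tfrac{25}2Q+c_k\rho_k/F^*\le\Psi_{k-1}+\tfrac{27}2Q+c_k\rho_k/F^* .$$
Since $\Psi_0=20L\le10Q$, we conclude that
$$(K+4)(K+5)\Delta_K\le\Psi_K\le14(K+4)Q+c_K\sum_{k=1}^K\rho_k/F^* .$$
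Division by $(K+4)(K+5)$ completes the proof. **Q.E.D.**

### 3.1 Discussion

The factor $e^{-\eta\Lambda_t(u)}$ in (3) is what keeps the horizon out of the bound. Without it, the sweep would be an ordinary Frank–Wolfe step, and all $T$ new looks could chase the same small set of trajectories. With it, each look accounts for the earlier looks of its own sweep. The price is that Lemma 1 evaluates the gradient at the new plan instead of the old one. This produces the terms $\lambda_k$ and $\lambda_{k-1}$ in (4), which nearly cancel.

The errors $\rho_k$ are averages under the law of the uncontrolled reports, which is the same for all policies. Any approximation architecture may thus be used to fit the gains, and its error need only be small under this one law. In the next section we use plain sampling, which requires no assumption about features.

## 4 Approximate Solution by Simulation

A plan is too large to store, so we compute its controls as the reports arrive. We count an arithmetic operation, an exponential, or a random draw as one step. For rational data the conditional laws sampled below are rational with polynomially many digits, and rounding the exponentials adds only a negligible amount to the sweep errors.

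### 4.1 Nested Simulation

**Proposition 2** *Suppose that $w_0\ge1$, and let $K\ge1$ and $\xi\in(0,1]$. There is a random plan $a$ with*
$$\mathbf E\,F(a)\le F^*\exp\Big(\frac{14L(L+2)}{K+5}\Big)+\xi$$
*whose controls along any one report sequence can be computed in $(\sigma TWK/\xi)^{O(K)}$ steps.*

*In particular, if $L\le\bar L$ and $\beta\in(0,1]$, then $K=\lceil56\bar L(\bar L+2)/\beta\rceil$ and $\xi=\beta/2$ give $\mathbf E\,F(a)\le(1+\beta)F^*$.*

**Proof.** For each iteration $k$ and history $h$, draw $M$ independent trajectories $(X_0,\dots,X_T,Z^T)$ from the uncontrolled law conditioned on $h$. Each takes polynomial time, by forward filtering, backward sampling, and forward simulation. Use independent draws for different pairs $(k,h)$. Estimate (3) by the sample mean, and let $u^k(h)$ maximize the estimate. Let $a=a^K$.

*Accuracy.* Condition on the draws of earlier iterations and on those of iteration $k$ at the strict prefixes of $h$. This fixes $G(h,\cdot)$. The integrand in (3) lies in $[0,W]$, so each of the $m$ estimates is unbiased with variance at most $W^2/(4M)$. The largest estimation error therefore has mean at most $\frac W2\sqrt{m/M}$. The chosen look loses at most twice that error, and so
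$$\mathbf E\rho_k\le TW\sqrt{m/M}.$$

Let $A=F^*\exp(14Q/(K+5))$ and $y=\sum_k\rho_k$. Since $F^*\ge w_0\ge1$, Proposition 1 gives $F(a)\le Ae^y$. Hence
$$F(a)-A\le F(a)(1-e^{-y})\le Wy.$$
The choice $M=\lceil m(KTW^2/\xi)^2\rceil$ gives the first bound. The last statement follows from $e^{\beta/4}\le1+\beta/2$.

*Work.* We compute $u^k(h)$ only when it is needed, and we store it, so that no pair $(k,h)$ is sampled twice. This does not change the law of the plan.

Call the task of finding $u^1,\dots,u^k$ at all prefixes of one report sequence a request of level $k$. It requires one request of level $k-1$ for that sequence and at most $TM$ requests of level $k-1$ for sampled sequences. The remaining work is polynomial in $\sigma$, $T$, $K$ and $M$. A request of level $K$ therefore takes $(2TM)^K$ times a polynomial number of steps. The control at $h$ uses no actual report beyond $h$. **Q.E.D.**

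### 4.2 The Infinite Horizon

The *myopic policy* $\mu_0$ gives all the effort to a look that is most likely to end the current stage, given the reports and the earlier failures. It corresponds to the baseline policy of [19]. We use it to select a time scale and to finish searches that run unusually long.

**Lemma 3** *Let $T_0=\lceil3H\rceil$. Under $\mu_0$, from every prior, $\mathbf P(\tau>jT_0)\le(5/6)^j$ for all $j\ge0$. Hence $\|J_{\mu_0}\|_\infty\le24H$.*

**Proof.** Take $T=T_0$, $w_T=1$, and all other weights zero. With $b=0$ and $\eta=1$, the gain (3) is proportional to the conditional probability of terminating at the current stage. So the myopic plan $u$ is a sweep with zero error.

Choose a plan $a^*$ of cost at most $3H/2$. By Markov's inequality, $\mathbf Ee^{-\Lambda_T(a^*)}\le1/2$. Along every trajectory,
$$e^{-\Lambda_T(u)}\Lambda_T(a^*)\ge e^{-\Lambda_T(u)}\big(1-e^{-\Lambda_T(a^*)}\big)\ge e^{-\Lambda_T(u)}-e^{-\Lambda_T(a^*)} .$$
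Put $s=\mathbf Ee^{-\Lambda_T(u)}$. Since $1-e^{-1}>1/2$, Lemma 1 gives $1-s\ge\frac12(s-\frac12)$, that is, $s\le5/6$.

This holds for every prior, so it applies again from the information state reached after each block of $T_0$ stages. Finally, $6T_0\le24H$. **Q.E.D.**

Given a deadline $T\ge1$, write $P_\pi=\mathbf P(\tau\le T)$, and let $P^*$ be its supremum over policies.

**Proposition 3** *Let Assumptions A, B and C hold. For every prior $x$ and $\varepsilon\in(0,1]$, there are randomized policies $\pi$ with the following guarantees and expected total computation.*

1. *(Sup-norm accuracy) $J_\pi(x)\le J^*(x)+\varepsilon\|J^*\|_\infty$, in $(\sigma/\varepsilon)^{O(\varepsilon^{-1}\log^3(2/\varepsilon))}$ steps.*
2. *(Relative accuracy) $J_\pi(x)\le(1+\varepsilon)J^*(x)$, in $(\sigma/\varepsilon)^{O(\varepsilon^{-1}\log^2(\sigma/\varepsilon))}$ steps.*
3. *(Deadline) $P_\pi\ge(1-\varepsilon)P^*$, in $(\sigma T/\varepsilon)^{O(1/\varepsilon)}$ steps.*

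**Proof.** For a horizon $T$, let $C(a)=\sum_{t<T}\mathbf Ee^{-\Lambda_t(a)}$ be the truncated cost, and let $C^*$ be its minimum. By (2) and the monotonicity of $\Lambda_t$,
$$C^*\le J^*(x),\qquad \mathbf Ee^{-\Lambda_T(a)}\le C(a)/T. \tag{5}$$

*Part 1.* Let $N$ be a positive integer. Simulate $\mu_0$ from $x$ independently $N$ times, and let $B$ be the longest duration. Let $p_B$ be the conditional probability, given $B$, that one further run lasts longer than $B$. By symmetry, $\mathbf Ep_B\le1/N$. By Lemma 3,
$$\mathbf EB\le T_0\sum_{j\ge0}\min\{1,N(5/6)^j\}\le4H(6\ln N+7).$$

Put $T=NB$ and $F=B+C$. That is, $w_0=B+1$, $w_t=1$ for $0<t<T$, and $w_T=0$. Then $W=(N+1)B$ and $F^*\ge B$, so $L\le\ln(N+1)$. Apply Proposition 2 with $\beta=1/N$, which needs $K=O(N\ln^2(N+1))$ iterations. It gives
$$\mathbf E[C(a)\mid B]\le C^*+(B+C^*)/N. \tag{6}$$
The policy $\pi$ follows $a$ for $T$ stages and then switches to $\mu_0$.

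Comparison with the myopic plan gives $C^*\le B+Tp_B$. The right side of (6) is thus at most $2C^*+B\le3B+2Tp_B$. By (5), the search outlasts $T$ stages with probability at most
$$3/N+2\,\mathbf Ep_B\le5/N.$$
By Lemma 3, the expected remaining cost is then at most $24H$. Combining these bounds with (5) and (6),
$$J_\pi(x)\le J^*(x)+\frac{\mathbf EB+H}{N}+\frac{120H}{N}\le J^*(x)+\frac{24\ln N+149}{N}\,H .$$
A choice $N=O(\varepsilon^{-1}\log(2/\varepsilon))$ gives the required accuracy.

Given $B$, the first $T$ stages take $(\sigma NB)^{O(K)}$ steps. The tail bound of Lemma 3 gives $\mathbf EB^c\le N\cdot O(cH)^c$ for $c\ge1$. With (1), this yields the stated expected work. The myopic stages add only a polynomial amount.

*Part 2.* Put $T=\lceil6m/(\delta\varepsilon)\rceil$ and $F=C$. Then $F^*\ge1$ and $L\le\ln T$. Apply Proposition 2 with $\beta=\varepsilon/3$. Follow the resulting plan for $T$ stages, and use uniform effort afterwards. The latter has expected remaining cost at most $2m/\delta$. By (5),
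$$J_\pi(x)\le\Big(1+\frac{2m}{\delta T}\Big)\mathbf E\,C(a)\le(1+\varepsilon/3)^2C^*\le(1+\varepsilon)C^*\le(1+\varepsilon)J^*(x). \tag{7}$$

*Part 3.* Put $w_0=w_T=1$, with all other weights zero. Then $F(a)=2-P_a$ and
$$L=\ln\frac2{2-P^*}\le P^*\le1.$$
With $K=\lceil336/\varepsilon\rceil$, the exponent in Proposition 2 is at most $42P^*/K\le\varepsilon P^*/8$. Since $F^*\le2$ and $e^y\le1+2y$ on $[0,1]$,
$$P^*-\mathbf EP_a\le\varepsilon P^*/2+\xi.$$
Uniform effort shows that $P^*\ge\delta/(2m)$, so $\xi=\varepsilon\delta/(4m)$ suffices. **Q.E.D.**

### 4.3 Indivisible Looks

We now turn to a finite control set, as in [19]. In the *single-look problem*, the control is one look $u\in U$, and it ends the search in state $i$ with probability $d(u,i)$. The rest of Assumptions A, B and C is retained. Write $\hat J$, $\hat H$ and $\hat P$ for the counterparts of $J^*$, $H$ and $P^*$.

Suppose that $d(u,i)\le q\le1$ for all $u$ and $i$, and define
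$$\kappa=\frac{1-e^{-q}}q,\qquad\gamma=1+\frac q{\ln(1-q)},$$
with $\gamma=1$ when $q=1$. We have $0<\gamma\le q$, and $\gamma\sim q/2$ as $q\to0$.

**Proposition 4** *For every prior $x$ and $\varepsilon\in(0,1]$, the single-look problem has randomized policies with the following guarantees. Each has the expected computation stated in the corresponding part of Proposition 3.*

1. *If $q\le1/2$, then $J_\pi(x)\le\hat J(x)+(\varepsilon+38q)\hat H$.*
2. $J_\pi(x)\le(1+\varepsilon)\big(7m/(\delta\varepsilon)\big)^{\gamma}\hat J(x)$.
3. $P_\pi\ge(1-\varepsilon)\,\kappa\hat P$.

**Proof.** Apply Proposition 3 to the divisible problem with rates $d$. The resulting policy is a random plan $a$. At history $h$, independently draw look $u$ with probability $a_u(h)$, assigning any remaining probability arbitrarily. Given the plan and the trajectory, the probability of surviving $t$ stages is at most
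$$\prod_{s<t}\big(1-d(a(Z^s),X_s)\big)\le e^{-\Lambda_t(a)}.$$
So this policy does at least as well as the divisible one. It remains to compare the optimal values of the two problems.

Costs are nonnegative and $U$ is finite, so the single-look problem has an optimal deterministic stationary policy [2]. Let $\hat u$ be its plan from $x$. Put
$$d_s=d(\hat u(Z^s),X_s),\qquad \hat s_t=\mathbf E\prod_{s<t}(1-d_s),$$
so that $\sum_t\hat s_t=\hat J(x)$. Because $-\ln(1-y)/y$ is increasing, $e^{-y}\le(1-y)^{1-\gamma}$ on $[0,q]$, with $0^0=1$. Jensen's inequality then gives
$$\mathbf Ee^{-\Lambda_t(\hat u)}\le\hat s_t^{\,1-\gamma}. \tag{8}$$

*Part 1.* For $s\in(0,1]$ and $\gamma\le q\le1/2$,
$$s^{1-\gamma}-s\le qs^{1/2}\ln(1/s)\le2qs^{1/4}.$$
From any information state, the optimal policy survives $\lceil2\hat H\rceil\le3\hat H$ more stages with probability at most $1/2$. Hence
$$\sum_t\hat s_t^{1/4}\le\frac{3\hat H}{1-2^{-1/4}}\le19\hat H.$$
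By (8), $J^*(x)\le\hat J(x)+38q\hat H$ for every $x$. In particular, $H\le20\hat H$. Now use Part 1 of Proposition 3 with $\varepsilon/20$.

*Part 2.* By (8), Hölder's inequality, and $\hat J(x)\ge1$,
$$C^*\le T^\gamma\hat J(x)^{1-\gamma}\le T^\gamma\hat J(x).$$
Substitute this in (7), where $T\le7m/(\delta\varepsilon)$.

*Part 3.* Now let $\hat u$ be a pure plan attaining $\hat P$, and define $d_s$ as before. Concavity gives $1-e^{-d_s}\ge\kappa d_s$. The function $\theta\mapsto1-\prod_{s<T}(1-\theta d_s)$ is concave on $[0,1]$ and vanishes at zero. Therefore
$$1-e^{-\Lambda_T(\hat u)}\ge1-\prod_{s<T}(1-\kappa d_s)\ge\kappa\Big(1-\prod_{s<T}(1-d_s)\Big).$$
Taking expectations gives $P^*\ge\kappa\hat P$. **Q.E.D.**

## 5 Limits of Approximation

In this section the quantity to be approximated is the optimal value. All instances constructed have polynomial $\sigma$ and polynomial deadlines. A policy that beat the stated factors could be evaluated by simulation, and would thus give a randomized algorithm for an NP-hard problem.

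### 5.1 Optimality of the Single-Look Factors

We use the following result of Feige, Lovász and Tetali [10], which refines that of Feige [9]. For every $\beta>0$, given a family of subsets of a finite set $E$ and an integer $k$, it is NP-hard to distinguish between two cases:

- **(Y)** Some $k$ of the sets cover $E$.
- **(N)** For every $\ell\le k$, any $\ell$ of the sets leave at least a fraction $(1-1/k)^\ell-\beta$ of $E$ uncovered.

We may assume that the whole family covers $E$ and that $k$ exceeds any given constant, since the other instances can be decided in polynomial time.

**Proposition 5** *Fix a rational $q\in(0,1]$ and $\varepsilon>0$. Consider single-look problems with no informative reports and with every $d(u,i)$ in $\{0,q\}$, where a look may cover several states. Thus $\delta=q$.*

1. *It is NP-hard to approximate $\hat P$ within a fraction $\kappa+\varepsilon$.*
2. *It is NP-hard to approximate $\hat J(x)$ within a factor $m^{\gamma-\varepsilon}$.*

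Part 1 is essentially the result of [1]. We include it because it is the first step toward Part 2.

**Proof.** A *round* consists of $k$ stages, during which the target sits at a uniformly random element of $E$. There is one look for each set, and it detects a target in that set with probability $q$.

In case (Y), some sequence of looks misses with probability at most $1-q$. In case (N), take any sequence of $k$ looks and retain each independently with probability $q$. The probability of missing the target equals the expected fraction of $E$ left uncovered by the retained looks. Their number $\ell$ is binomial, so for large $k$ this fraction is at least
$$\mathbf E(1-1/k)^{\ell}-\beta=(1-q/k)^k-\beta\ge e^{-q}-2\beta .$$
With one round and deadline $k$, the two cases give $\hat P\ge q$ and $\hat P\le1-e^{-q}+2\beta$. This proves Part 1.

For Part 2, first let $q<1$. Let $N$ be an integer, and put
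$$r=\Big\lceil\frac{\ln N}{-\ln(1-q)}\Big\rceil.$$
The target goes through $r$ rounds, drawing a fresh element in each. It then moves to a uniformly random one of $N$ hiding cells and stays there. Each hiding cell is covered by one additional look, which covers nothing else. There are $rk|E|+N$ states.

In case (Y), the target survives the rounds with probability at most $(1-q)^r\le1/N$. Random looks at the hiding cells then find it in $N/q$ stages on average. Hence $\hat J(x)\le rk+1/q$.

In case (N), a policy is a possibly random sequence of looks, and the rounds are independent. A target that reaches the hiding cells takes at least $N/2$ further stages on average to find. Thus
$$\hat J(x)\ge(e^{-q}-2\beta)^rN/2 .$$
Now $e^{-qr}\ge e^{-q}N^{\gamma-1}$ and $r=O(\log N)$. If $\beta$ is a sufficiently small constant, the right side is at least $N^{\gamma-\varepsilon/2}$ for large $N$.

Take $N$ to be a sufficiently large fixed power of the size of the covering instance. Then $m\le2N$, and the ratio between the two cases exceeds $m^{\gamma-\varepsilon}$.

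For $q=1$, use a single round. The two cases give $\hat J(x)\le k$ and $\hat J(x)\ge(e^{-1}-2\beta)N/2$, and the same choice of $N$ applies. **Q.E.D.**

### 5.2 Control of the Motion or of the Reports

We return to divisible effort and relax Assumption B. At each stage a look $u$ is drawn with probability $a_u$, and no look is drawn with the remaining probability. The transition law $p(j,z\mid i,u)$ may depend on the outcome. The probability of termination is still $1-e^{-d(a,i)}$.

**Proposition 6** *Under Assumptions A and C, it is NP-hard to approximate $J^*(x)$, or $\|J^*\|_\infty$, within a factor $\sigma^{1/3}$ in each of the following cases.*

1. *(Reacting target) The motion may depend on the look, while the report is a fixed function of the new state.*
2. *(Steered sensor) The report may depend on the look, while the motion does not.*

**Proof.** Take a CNF formula with $\nu$ variables and $c$ clauses. Put
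$$N=(\nu c)^{10},\qquad r=\lceil c\ln N\rceil,\qquad \ell=r\nu+1.$$
The looks are *true*, *false*, and the residues modulo $N$.

The process repeats a cycle of $\ell$ stages, consisting of $r$ rounds of $\nu$ stages and one final stage. The position in the cycle is part of the state and is always reported. At the start of each round, a clause is drawn uniformly and kept hidden. The look drawn at the $j$-th stage of a round *succeeds* if it is a truth value for variable $j$ that satisfies this clause. All rates equal $1/N$, except as follows.

In Case 1, two bits of the state record whether the current round has had a success and whether all earlier rounds of the cycle did. At the final stage, if every round had a success, all looks have rate one.

In Case 2, each round also draws a uniform residue modulo $N$, its *share*. The state holds the current share and the sum of the shares of the cycle. A successful look causes the current share to be reported. At the final stage, the look equal to the sum has rate one.

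Suppose that the formula is satisfiable. From any prior, the searcher waits for a new cycle and then plays a satisfying assignment in every round. In Case 2 it learns all the shares and uses their sum at the final stage. Each such cycle ends the search with probability at least $1-e^{-1}>1/2$. Hence $\|J^*\|_\infty\le4\ell$.

Suppose that the formula is unsatisfiable, and let $x$ describe the start of a cycle. Fix a deterministic policy, viewed as a function of the reports, and let the process continue past termination. Within a round, the reports carry no information about the clause until the first success. Given the past, the looks that would be drawn in the absence of a success form a partial assignment independent of the clause. This assignment fails to satisfy the clause with probability at least $1/c$. All $r$ rounds of a cycle therefore have a success with probability at most
$$(1-1/c)^r\le1/N.$$

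In Case 2, if some round has no success, then its share, and hence the sum, is uniform given the reports. In both cases it follows that $\mathbf E\,d(a(Z^t),X_t)\le3/N$ at every stage. Thus $\mathbf P(\tau\le t)\le3t/N$. Taking $t=\lfloor N/6\rfloor$ gives
$$\|J^*\|_\infty\ge J^*(x)\ge N/12.$$

Finally, $\sigma=O(\ell cN^2)$ and $\ell=O(\nu c\ln N)$. The ratio $N/(48\ell)$ between the two cases exceeds $\sigma^{1/3}$ for all sufficiently large formulas. **Q.E.D.**

## 6 Conclusions

For unit-cost problems in which only termination is controlled, policy iteration and simulation give provably near-optimal feedback policies without any assumption of mixing or observability. With running time measured in $\sigma$, our results are as follows.

(i) For divisible effort with rates in $[0,1]$, there are polynomial-time approximation schemes for the expected search time in the sup-norm and for detection by a deadline. There is a quasi-polynomial scheme for the expected search time at a given prior.

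(ii) For single looks that cover sets of cells with fixed detection probability $q$, the approximation thresholds are $(1-e^{-q})/q$ for detection by a deadline and $m^{\gamma}$ for the expected search time. We attain the second in quasi-polynomial time.

(iii) If the look may influence the motion or the reports, approximation within $\sigma^{1/3}$ is NP-hard.

The schemes are not fully polynomial, since the depth of the nested simulation grows with $1/\varepsilon$. We do not know whether this can be avoided, or whether relative accuracy at every prior is attainable in polynomial time. The instances in Proposition 6 use general reactions and sensors, and the complexity of the particular grid model in [19] remains open.
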